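# Sparse Gram matrices for collocation-based robust loss functions: lower bounds and near-optimal constructions for time-dependent advection-diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how closely the loss of Collocation-based Robust Variational Physics Informed Neural Networks (CRVPINN) can follow the error when its Gram matrix must be sparse. We use the central difference formulation of Sikora et al. for advection-diffusion on an $N\times N\times N$ space-time grid, with fixed constant coefficients and Dirichlet boundary conditions. Errors are measured against the discrete solution. Let $\kappa$ be the ratio of the best constants in the two-sided bound between the error and the square root of the loss.

For the energy norm $L^2(H^1_0)$, every Gram matrix with an average of $s$ nonzero entries per row, in any pattern, has $\kappa\gtrsim (N/(s\log N))^{1/4}$. For $30\le s\le N$, a random construction attains this bound up to a factor $(\log N)^{3/4}$. The stronger space-time $H^1$ norm behaves differently: an explicit multiscale Gram matrix achieves $\kappa=O(1)$ with $s=O(1)$. Long-range couplings are essential in both constructions. Among stencils of any fixed radius $R\ge2$, the optimal $\kappa$ is of order $N^{1/2}$ in both norms.

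## 1. Introduction

A neural network simulation of pollution transport has no exact solution to compare with, so its accuracy is usually judged from the training loss. This is justified when the loss is *robust*, meaning that its square root bounds the error from above and below with grid-independent constants.

Robust Variational Physics Informed Neural Networks [2] obtain such a loss by weighting the residual with the inverse of a Gram matrix $G$. The CRVPINN method [3] does this on a grid of collocation points, with a sparse $G$ that is factorized once. For the Poisson problem, the five-point Laplacian makes the loss equal to the squared discrete $H^1_0$ error.

Sikora et al. [1] extended CRVPINN to time-dependent advection-diffusion and applied it to snowmobile emissions on Spitsbergen. They prove robustness in a discrete $L^2(H^1_0)\cap H^1(H^{-1})$ norm, with the spatial Laplacian as $G$. However, they report accuracy in two other norms. Their comparison with an isogeometric solver uses the energy norm $L^2(H_0^1)$ [1, Section 4.2]. Their case study reads the square root of the loss as the space-time $H^1$ error [1, Section 6], and their appendix takes the seven-point space-time Laplacian as $G$.

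In this paper, we ask whether *any* sparse Gram matrix makes the loss robust in these two norms. We work on the unit space-time cube with $N$ steps in each direction, fixed constant coefficients, Dirichlet conditions and finite difference residuals. As in the analysis of [1], errors are measured against the discrete solution, and the bounds must hold for all grid functions. The best possible ratio $\kappa$ of the upper and lower constants has the following order.

| Admissible Gram matrices | Energy error | Space-time $H^1$ error |
|---|---|---|
| Stencils of fixed radius $R\ge2$ | $N^{1/2}$ (Theorem 4) | $N^{1/2}$ (Theorem 4) |
| $O(N^3)$ nonzeros in any pattern | $N^{1/4}$ up to logarithms (Theorems 1, 2) | $1$ (Theorem 3) |

Thus the grid version of the estimate in [1, Section 6] fails for both Gram matrices of that paper, and for every stencil of fixed radius. Theorem 3 recovers it, up to constants, with a new sparse matrix. No such repair exists for the energy error, where robustness takes $N^{4+o(1)}$ nonzeros although there are fewer than $N^3$ unknowns. The sparsity lower bound also covers bounded variable winds and the Burgers-type model of [1] (Section 4.3).

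Equivalence of residual and error in $L^2(H_0^1)\cap H^1(H^{-1})$ is classical for parabolic problems; see [4, 5]. It is also well known that each error norm has an optimal test norm, which is generally nonlocal [6, 7]. Local losses have been obtained by adding flux unknowns [8, 9], and residuals can also be minimized one time step at a time [10]. We know of no earlier lower bound on the sparsity of a robust test norm for a parabolic problem. We also know of no sparse Gram matrix that is robust for the space-time $H^1$ error.

Our tools have several precedents. Sparsity lower bounds for approximation in the spectral norm appear in [11, 12]. The closest to our argument is [11, Theorem 3], which treats the all-ones matrix by comparing the sum of the entries with the Frobenius norm. We need a Frobenius norm weighted by a fourth-order operator, combined with an interpolant adapted to each row. Theorem 2 uses entrywise sampling [13] and the matrix Bernstein inequality [14]. The construction in Theorem 3 is in the spirit of multilevel norms [15, 16].

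Section 2 sets up the loss, and Section 3 identifies the two optimal test norms. Section 4 treats the energy error and Section 5 the space-time $H^1$ error. Section 6 compares these results with local stencils, and Section 7 concludes. The Appendix bounds the cost of factorizing the new Gram matrix.

## 2. Robust loss functions for time-dependent advection-diffusion

We consider

$$
\frac{\partial u}{\partial t}+\beta\cdot\nabla u-K_x\frac{\partial^2u}{\partial x^2}-K_y\frac{\partial^2u}{\partial y^2}=f\quad\text{in }(0,1)^2\times(0,1],
$$

with zero initial and boundary values. The coefficients $K_x,K_y>0$ and $\beta\in\mathbb R^2$ are constant. The constants hidden in $\lesssim$, $\gtrsim$, $\simeq$ and $O(\cdot)$ depend only on these coefficients. Inequalities between symmetric matrices refer to their quadratic forms.

### 2.1. Collocation-based formulation

Let $N\ge4$, $h=1/N$, $\Lambda=\{1,\dots,N-1\}^2$, $m=(N-1)^2$ and $n=Nm$. A grid function is $u=(u_1,\dots,u_N)\in\mathbb R^n$, where $u_k\in\mathbb R^\Lambda$ holds the values at time $kh$. We set $u_0=0$.

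We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm on $\mathbb R^n$, and $w\cdot w'$ and $|w|$ for those on $\mathbb R^\Lambda$. We put $\|u\|_X^2=(Xu,u)$ and $|w|_X^2=Xw\cdot w$. The quadrature weight $h^3$ cancels from all ratios and is omitted.

**Operators in space.** Let $A=-\Delta_h$ be the five-point Dirichlet Laplacian. Let $K$ be its analogue with coefficients $K_x,K_y$, and let $C=\beta\cdot\nabla^c$ be the central difference advection matrix. Then $K$ commutes with $A$, and

$$
K\simeq A,\qquad C^T=-C,\qquad |Cw|\lesssim|w|_A .
$$

For $\xi\in\{\pi h,2\pi h,\dots,\pi-\pi h\}^2$, the orthonormal eigenvectors and the eigenvalues of $A$ are

$$
w_\xi(x)=2h\sin(\xi_1x_1)\sin(\xi_2x_2),\qquad \lambda_\xi=4N^2\left(\sin^2\tfrac{\xi_1}2+\sin^2\tfrac{\xi_2}2\right)\simeq N^2|\xi|^2 .
$$

In particular,

$$
8\le\lambda_\xi\le8N^2,\qquad\sum_\xi\lambda_\xi^{-1}\lesssim\log N,\qquad\sum_\xi\lambda_\xi^{-2}\lesssim1. \tag{1}
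$$

Spatial matrices act on $\mathbb R^n$ level by level, so they commute with matrices acting in time.

**Operators in time.** Define

$$
(\partial u)_k=\frac{u_k-u_{k-1}}h,\qquad (Ez)_k=\frac{z_k+z_{k+1}}2\quad(z_{N+1}=0),\qquad D=E\partial .
$$

Thus $(Du)_k=(u_{k+1}-u_{k-1})/(2h)$ for $k<N$, and $(Du)_N=(u_N-u_{N-1})/(2h)$. This is the central difference of [1], including its final row. We have $(E^Tv)_k=(v_k+v_{k-1})/2$. Telescoping gives

$$
(Du,u)=\frac{|u_N|^2}{2h},\qquad(\partial Eu,u)=\frac{|u_1|^2}{2h}. \tag{2}
$$

The matrix $E^{-1}$ is triangular, with nonzero entries $\pm2$. Bounding row and column sums gives

$$
\|E\|\le1,\qquad\|E^{-1}\|\le2N,\qquad\|\partial\|\le2N,\qquad\|D\|\le N. \tag{3}
$$

The discrete problem is

$$
Bu^*=f,\qquad B=D+K+C .
$$

The tested time levels differ between Sections 2 and 3 of [1]. We test on $1\le k\le N$, which gives a square system. By (2), $(Bu,u)\gtrsim\|u\|_A^2$, so $u^*$ exists and is unique.

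### 2.2. The loss and its effectivity

A *Gram matrix* is any symmetric positive definite $G\in\mathbb R^{n\times n}$. It may depend on the coefficients of the equation. We write $\operatorname{nnz}(G)$ for its number of nonzero entries. If $u$ holds the grid values of the network and $e=u-u^*$, the loss is

$$
\mathcal L_G(u)=(Bu-f)^TG^{-1}(Bu-f)=\|Be\|_{G^{-1}}^2 .
$$

The energy error is $\|e\|_A$. The space-time $H^1$ error is $\|e\|_H$, where $H=A+\partial^T\partial$. For $X\in\{A,H\}$, let $\kappa_X(G)$ be the least ratio $c_2/c_1$ of positive constants such that

$$
c_1\sqrt{\mathcal L_G(u)}\le\|u-u^*\|_X\le c_2\sqrt{\mathcal L_G(u)}\qquad\text{for all }u\in\mathbb R^n. \tag{4}
$$

The matrices $X^{-1}B^TG^{-1}B$ and $G^{-1}BX^{-1}B^T$ have the same eigenvalues. Hence

$$
\kappa_X(G)^2=\frac{\lambda_{\max}(G^{-1}BX^{-1}B^T)}{\lambda_{\min}(G^{-1}BX^{-1}B^T)} . \tag{5}
$$

The task is therefore to approximate $BX^{-1}B^T$, the Gram matrix of the optimal test norm, by a sparse matrix.

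## 3. Error Analysis and Optimal Test Norms

We first replace the two optimal Gram matrices by simpler equivalent ones.

**Lemma 1 (Test norm for the energy error).** $BA^{-1}B^T\simeq T_A:=A+DD^TA^{-1}$.

*Proof.* We have $B^T=D^T+K-C$ and $\|(K-C)v\|_{A^{-1}}\lesssim\|v\|_A$. Moreover,

$$
\|v\|_A^2\lesssim(Bv,v)\le\|B^Tv\|_{A^{-1}}\|v\|_A .
$$

The triangle inequality now gives $\|B^Tv\|_{A^{-1}}\simeq\|v\|_A+\|D^Tv\|_{A^{-1}}$. ∎

The next lemma needs more care, because $D$ almost annihilates functions that alternate in time. Write $v=E^Tv+\frac h2\partial v$ and sum by parts. For every spatial matrix $P$, this gives

$$
(Pu,v)=(Pu,E^Tv)+\frac12Pu_N\cdot v_N-\frac h2\sum_{k=1}^NP(\partial u)_k\cdot v_{k-1}. \tag{6}
$$

We also have the trace bound

$$
|v_N|_A^2=\sum_{k=1}^NA(v_k-v_{k-1})\cdot(v_k+v_{k-1})\le4\|Av\|\,\|E^Tv\| . \tag{7}
$$

**Lemma 2 (Test norm for the space-time $H^1$ error).** $BH^{-1}B^T\simeq T_H:=EE^T+A^2H^{-1}$.

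*Proof.* Fix $v$ and put

$$
\alpha=\|E^Tv\|,\qquad\gamma=\|Av\|_{H^{-1}},\qquad b=\|B^Tv\|_{H^{-1}}=\sup_{u\ne0}\frac{(Bu,v)}{\|u\|_H}.
$$

We must show that $b\simeq\alpha+\gamma$. Since $(Du,v)=(\partial u,E^Tv)$, we have $\|D^Tv\|_{H^{-1}}\le\alpha$. Since $K$, $A$ and $H$ commute, $\|Kv\|_{H^{-1}}\simeq\gamma$.

For the advection term, use (6), the skew-symmetry of $C$, and $|u_N|\le h^{1/2}\|\partial u\|$. They give

$$
|(Cu,v)|\lesssim\|u\|_H\left(\alpha+h^{1/2}|v_N|_A+h\|v\|_A\right).
$$

By (1) and (3), $H\le12N^2I$, so $h\|Av\|\lesssim\gamma$. Also $h\|v\|\le2\alpha$. Therefore $h^2\|v\|_A^2\lesssim\alpha\gamma$, and (7) gives $h|v_N|_A^2\lesssim\alpha\gamma$. It follows that $\|Cv\|_{H^{-1}}\lesssim\alpha+\sqrt{\alpha\gamma}$. Consequently,

$$
b\lesssim\alpha+\gamma,\qquad\gamma\lesssim b+\alpha+\sqrt{\alpha\gamma}.
$$

By Young's inequality, it remains to prove $\alpha\lesssim b$.

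Let $z$ solve $(\partial E+K+C)z=E^Tv$. This system is coercive by (2), and testing with $z$ gives $\|z\|_A\lesssim\alpha$. Next we test with $Az$. Applying (2) to $A^{1/2}z$ shows that $(\partial Ez,Az)\ge0$, so

$$
\|Az\|^2\lesssim(Kz,Az)\le(\alpha+\|Cz\|)\|Az\|\lesssim\alpha\|Az\| .
$$

The equation for $z$ then gives $\|\partial Ez\|\lesssim\alpha$. Thus $u=Ez$ satisfies $\|u\|_H\lesssim\alpha$ and $Bu=EE^Tv$. We conclude that $\alpha^2=(Bu,v)\lesssim b\alpha$. ∎

## 4. Sparse Gram matrices for the energy error

### 4.1. Lower bound for arbitrary sparsity patterns

We use a function that is smooth in space and oscillates in time:

$$
v^\circ_k=\sin(k\pi/2)\,w^\circ,\qquad w^\circ(x)=\sin(\pi hx_1)\sin(\pi hx_2).
$$

The vector $w^\circ$ is an eigenvector of $A$ with eigenvalue at most $2\pi^2$, and $|w^\circ|^2=N^2/4$. For $k<N$ we have $(D^Tv^\circ)_k=-N\cos(k\pi/2)w^\circ$. Hence

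$$
\|v^\circ\|_A^2\lesssim N^3,\qquad\|D^Tv^\circ\|_{A^{-1}}^2\gtrsim N^5 . \tag{8}
$$

Multiplying $G$ by a positive number changes neither $\kappa_A(G)$ nor its pattern. By (5), Lemma 1, (3) and (8), we may therefore assume that

$$
G\le A+N^2A^{-1}\le9N^2I,\qquad(Gv^\circ,v^\circ)\gtrsim\kappa_A(G)^{-2}N^5 . \tag{9}
$$

The first upper bound is smallest at spatial frequencies near $\sqrt N$. The next lemma shows that a short row of $G$ cannot distinguish $v^\circ$ from a few bumps of width $N^{-1/2}$.

**Lemma 3 (Interpolation on a set of nodes).** *Let $M=A^2+N^2I$. For every set $Y$ of space-time nodes there is $\phi\in\mathbb R^n$ with $\phi=v^\circ$ on $Y$ and $\|\phi\|_M^2\lesssim N^3\,\#Y$.*

*Proof.* Let $Y_k\subset(0,1)^2$ be the positions of the nodes of $Y$ on time level $k$. Mollify the indicator of the $N^{-1/2}$-neighbourhood of $Y_k$ with a mollifier of radius $N^{-1/2}$. The result $\chi_k$ equals $1$ on $Y_k$ and vanishes at distance greater than $2N^{-1/2}$ from $Y_k$. Its derivatives of order $j\le2$ are $O(N^{j/2})$.

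Put $\phi_k=\chi_kv_k^\circ$. This is the restriction of a smooth function that vanishes on the boundary of the square and has second derivatives $O(N)$. So the entries of $\phi$ are $O(1)$, and those of $A\phi$ are $O(N)$. Both vectors have $O(N\,\#Y)$ nonzero entries. The claim follows from $\|\phi\|_M^2=\|A\phi\|^2+N^2\|\phi\|^2$. ∎

**Theorem 1.** *In the setting of Section 2, every Gram matrix satisfies*

$$
\kappa_A(G)^4\operatorname{nnz}(G)\gtrsim\frac{N^4}{\log N}.
$$

*In particular, $\operatorname{nnz}(G)\le sn$ implies $\kappa_A(G)\gtrsim(N/(s\log N))^{1/4}$.*

*Proof.* Assume (9). Let $g_i$ be the $i$-th row of $G$, with $s_i$ nonzero entries. We have $G^2\le9N^2G$ and $G\le MA^{-1}$. Taking traces on $\mathbb R^n$ and using (1), we obtain

$$
\sum_i\|g_i\|_{M^{-1}}^2=\operatorname{tr}(M^{-1}G^2)\le9N^2\operatorname{tr}(M^{-1}G)\le9N^3\sum_\xi\lambda_\xi^{-1}\lesssim N^3\log N .
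$$

Let $\phi^{(i)}$ be the interpolant from Lemma 3 on the support of $g_i$. Then

$$
|(g_i,v^\circ)|=|(g_i,\phi^{(i)})|\lesssim\|g_i\|_{M^{-1}}(N^3s_i)^{1/2}.
$$

The entries of $v^\circ$ are at most $1$ in absolute value. By the Cauchy–Schwarz inequality,

$$
\kappa_A(G)^{-2}N^5\lesssim(Gv^\circ,v^\circ)\le\sum_i|(g_i,v^\circ)|\lesssim(N^3\log N)^{1/2}\left(N^3\operatorname{nnz}(G)\right)^{1/2}.
$$

Squaring gives the result. ∎

### 4.2. A construction matching the bound up to logarithms

We use the matrix Bernstein inequality [14, Theorem 1.4] in the following form. Let $Z_i$ be independent symmetric $m\times m$ random matrices with mean zero and $\|Z_i\|\le\varrho$. Put $\sigma^2=\|\sum_i\mathbb EZ_i^2\|$. Then, for $t>0$,

$$
\mathbb P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2m\exp\left(-\frac{t^2/2}{\sigma^2+\varrho t/3}\right).
$$

**Lemma 4 (Sampling the Green matrix).** *Let $30\le s\le N\log^2N$ and $\Gamma=A^{-1}\in\mathbb R^{m\times m}$. There are a symmetric matrix $\widetilde\Gamma$ with $\operatorname{nnz}(\widetilde\Gamma)\le2sm/15$ and a number $\delta\le1$, with $\delta\simeq\sqrt{s/N}/\log N$, such that*

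$$
\pm N^2\delta(\widetilde\Gamma-\Gamma)\le\tfrac12(A+NI).
$$

*Proof.* Put $\ell=\log N$ and $W=(A+NI)^{-1}$. For $x\in\Lambda$, let $a_x$ be the corresponding column of $W^{1/2}$. From $|w_\xi(x)|\le2h$ and (1), we get

$$
|\Gamma_{xy}|\lesssim h^2\ell,\qquad\sum_y\Gamma_{xy}^2\lesssim h^2,\qquad\omega:=\max_x|a_x|^2\lesssim h^2\ell,\qquad\|W\|\le h .
$$

For each unordered pair $\{x,y\}$, including $x=y$, take an independent Bernoulli variable $\eta_{xy}$ with mean $p=sh^2/30\le1$. Set $\widetilde\Gamma_{xy}=\widetilde\Gamma_{yx}=\eta_{xy}\Gamma_{xy}/p$. By Markov's inequality, $\operatorname{nnz}(\widetilde\Gamma)\le4pm^2\le2sm/15$ with probability at least $3/4$.

The matrix $W^{1/2}(\widetilde\Gamma-\Gamma)W^{1/2}$ is the sum of the independent terms

$$
Z_{xy}=(\eta_{xy}/p-1)\Gamma_{xy}U_{xy},
$$

where $U_{xy}=a_xa_y^T+a_ya_x^T$ for $x\ne y$ and $U_{xx}=a_xa_x^T$. We have $\|U_{xy}\|\le2\omega$ and $U_{xy}^2\le2\omega(a_xa_x^T+a_ya_y^T)$. Since $\sum_xa_xa_x^T=W$, the parameters in Bernstein's inequality satisfy

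$$
\varrho\lesssim\frac{h^2\ell\,\omega}p\lesssim\frac{h^2\ell^2}s,\qquad
\sigma^2\lesssim\frac\omega p\Big(\max_x\sum_y\Gamma_{xy}^2\Big)\|W\|\lesssim\frac{h^3\ell}s .
$$

Thus, with probability at least $3/4$,

$$
\|W^{1/2}(\widetilde\Gamma-\Gamma)W^{1/2}\|\lesssim\sigma\sqrt\ell+\varrho\ell\lesssim h^{3/2}\ell/\sqrt s,
$$

where we used $\ell^2\lesssim\sqrt N$. Fix an outcome in both events. The claim holds with $\delta=c\sqrt{s/N}/\ell$ for a small absolute constant $c\in(0,1]$. ∎

**Theorem 2.** *In the setting of Section 2, let $30\le s\le N\log^2N$. There is a Gram matrix, independent of $K_x$, $K_y$ and $\beta$, with*

$$
\operatorname{nnz}(G)\le sn,\qquad\kappa_A(G)\lesssim\left(\frac{N\log^2N}s\right)^{1/4}.
$$

*Proof.* With $\widetilde\Gamma$ and $\delta$ from Lemma 4, set

$$
G=A+DD^T(hI+\delta\widetilde\Gamma).
$$

The matrix $DD^T$ is pentadiagonal in time, so $\operatorname{nnz}(G)\le5n+5N(m+2sm/15)\le sn$.

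Diagonalize $DD^T$ in time, and let $\tau\in[0,N^2]$ be an eigenvalue. The corresponding blocks of $G$ and $T_A$ are

$$
G_\tau=A+\tau hI+\tau\delta\widetilde\Gamma,\qquad T_\tau=A+\tau\Gamma .
$$

Multiplying the inequality of Lemma 4 by $\tau h^2\le1$ gives $\pm\tau\delta(\widetilde\Gamma-\Gamma)\le\frac12(A+\tau hI)$. Also $\tau hI\le\sqrt\tau I\le\frac12T_\tau$. Hence

$$
\tfrac\delta2T_\tau\le\tfrac12A+\delta\tau\Gamma\le G_\tau\le\tfrac32(A+\tau hI)+\delta\tau\Gamma\le3T_\tau .
$$

So $G$ is positive definite, and (5) and Lemma 1 give $\kappa_A(G)^2\lesssim\delta^{-1}$. ∎

### 4.3. Variable winds and the Burgers-type model

The proof of Theorem 1 uses the equation only through (9). Replace $C$ by any space-time matrix with $\|Cu\|\le c_0\|u\|_A$, and allow the constants to depend on $c_0$. If $B$ becomes singular, then (4) is impossible. Otherwise we use

$$
\|B^Tv\|_{A^{-1}}=\|D^Tv\|_{A^{-1}}+O(\|v\|_A).
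$$

This gives $BA^{-1}B^T\lesssim T_A$. By (8), it also gives $\|B^Tv^\circ\|_{A^{-1}}^2\gtrsim N^5$ for large $N$. So (9) and Theorem 1 remain valid for all sufficiently large $N$. This covers every bounded wind, including the discontinuous thermal inversion profile of [1].

Now consider the Burgers-type residual $Bu+u\nabla_x^cu-f$. Let $u^*$ be a discrete solution with $u^*$ and $\nabla^c_xu^*$ bounded pointwise, uniformly in $N$. Suppose that (4) holds with $X=A$ in some neighbourhood of $u^*$. Taking $u=u^*+te$ and letting $t\to0$ gives the same estimate for the linearized operator, which has the form just treated. Hence $c_2/c_1$ obeys the lower bound of Theorem 1 for large $N$.

## 5. A sparse robust Gram matrix for the space-time $H^1$ error

We pass to lattice units, $\hat A=h^2A$ and $\hat L=h^2\partial^T\partial$. Then

$$
T_H=EE^T+N^2Q,\qquad Q=\hat A^2(\hat A+\hat L)^{-1}.
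$$

On a common eigenvector of $\hat A$ and $\hat L$, write their eigenvalues as

$$
a=4\sin^2\tfrac{\xi_1}2+4\sin^2\tfrac{\xi_2}2,\qquad\mu=4\sin^2\tfrac\theta2,\quad\theta\in[0,\pi].
$$

**Construction.** For each dyadic scale $r=2^j\le N$, $j\ge0$, we define three matrices.

1. *A dilated Laplacian.* Extend $w\in\mathbb R^\Lambda$ to be odd and $2N$-periodic in each variable. Put
$$(A_rw)(x)=4w(x)-\sum_\pm\big[w(x_1\pm r,x_2)+w(x_1,x_2\pm r)\big].$$
Then $A_rw_\xi=a_rw_\xi$, where $a_r=4\sin^2(r\xi_1/2)+4\sin^2(r\xi_2/2)$.

2. *A Fejér average in time.* Put $F_r=f_r(\hat L)$, where $f_r$ is the polynomial of degree $r-1$ given by
$$f_r(\mu)=\left(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\right)^2 .$$
Since $\hat L$ is tridiagonal, $F_r$ couples time levels at distance at most $r-1$.

3. *A spatial sampling.* Put $q_r=2^{\lceil3j/5\rceil}$. Let $S_r$ be the diagonal projection onto the nodes in $\Lambda\cap q_r\mathbb Z^2$. Note that $q_r$ divides $r$ and that $r^{3/5}\le q_r\le2r^{3/5}$.

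With $P_r=r^{-1}F_rA_r$, the Gram matrix is

$$
G_*=EE^T+N^2\sum_rq_r^2\,P_rS_rP_r . \tag{10}
$$

The exponent $3/5$ is chosen between $1/2$, which the nonzero count requires, and $2/3$, which the sampling estimate requires.

**Lemma 5 (Decomposition into scales).** *For all $v\in\mathbb R^n$ and all scales $r$,*

$$
\sum_{r'}\|P_{r'}v\|^2\simeq\|v\|_Q^2,\qquad r^2\|P_rv\|_{\hat A}^2\lesssim\min\left\{\|v\|_Q^2,\ r^2\|\hat Av\|^2\right\}.
$$

*Proof.* All the matrices involved are diagonal in a common orthonormal basis, so we compare eigenvalues. Put $\nu=a+\mu$, $t=r^2\nu$ and $p_r=f_r(\mu)a_r/r$. The eigenvalue of $Q$ is $a^2/\nu$.

We have $a_r\le\min\{8,r^2a\}$ and $f_r(\mu)\le\min\{1,4/(r^2\mu)\}$. Therefore

$$
p_r\lesssim\frac{ra}{(1+r^2a)(1+r^2\mu)}\le\frac{ra}{1+t},\qquad\text{so}\qquad p_r^2\lesssim\frac{a^2}\nu\,\frac t{(1+t)^2}.
$$

The sum of $t/(1+t)^2$ over dyadic $r$ is bounded, so $\sum_rp_r^2\lesssim a^2/\nu$. The second assertion follows from

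$$
r^2a\,p_r^2\le t\,p_r^2\lesssim\frac{a^2}\nu\min\{1,t\}=\min\{a^2/\nu,\ r^2a^2\}.
$$

For the remaining lower bound, let $\zeta=\max\{\xi_1,\xi_2,\theta\}\in[\pi h,\pi]$. Choose the dyadic $r$ with $\pi/2<r\zeta\le\pi$, so that $1\le r\le N$. Using $\sin z\ge2z/\pi$ on $[0,\pi/2]$, we get

$$
f_r(\mu)\ge\frac4{\pi^2},\qquad a_r\ge\frac4{\pi^2}r^2a,\qquad\nu\ge\frac{4\zeta^2}{\pi^2}>\frac1{r^2}.
$$

Hence $p_r^2\gtrsim r^2a^2\ge a^2/\nu$. ∎

**Lemma 6 (Discrete sampling inequality).** *For all $z\in\mathbb R^n$,*

$$
\big(q_r\|S_rz\|-\|z\|\big)^2\le2q_r^3\|z\|_{\hat A}^2 .
$$

*Proof.* Write $q=q_r$, and extend each time level of $z$ by zero to $\mathbb Z^2$. Then $\|z\|_{\hat A}^2$ is the sum of the squared differences of $z$ over all spatial edges.

Tile $\mathbb Z^2$ by $q\times q$ blocks whose lower left corners lie in $q\mathbb Z^2$. Let $\bar z$ equal the corner value of $z$ throughout each block. Its Euclidean norm is $q\|S_rz\|$. Each node is joined to its corner by at most $2q$ edges within the block. So at each node, $(z-\bar z)^2$ is at most $2q$ times the sum of the squared differences in that block.

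Summing over the $q^2$ nodes, the blocks and the time levels gives $\|z-\bar z\|^2\le2q^3\|z\|_{\hat A}^2$. The triangle inequality completes the proof. ∎

**Theorem 3.** *In the setting of Section 2, the matrix (10) is a Gram matrix, independent of $K_x$, $K_y$ and $\beta$, with $\operatorname{nnz}(G_*)=O(n)$. Uniformly in $N$, $f$ and $u$,*

$$
\sqrt{\mathcal L_{G_*}(u)}\simeq\|u-u^*\|_H .
$$

*Proof.* **Robustness.** Put $\Sigma(v)=\sum_rq_r^2\|S_rP_rv\|^2$. By Lemma 2 and the eigenvalue identity preceding (5), it suffices to prove $\Sigma(v)\simeq\|v\|_Q^2$. Since $q_r^3\le8r^{9/5}$, Lemmas 5 and 6 give

$$
\big(q_r\|S_rP_rv\|-\|P_rv\|\big)^2\lesssim r^{-1/5}\min\left\{\|v\|_Q^2,\ r^2\|\hat Av\|^2\right\}. \tag{11}
$$

Summing over dyadic $r$ and using Lemma 5 again gives $\Sigma(v)\lesssim\|v\|_Q^2$.

For the converse, fix $r_0\ge1$. Use the second entry of the minimum in (11) for $r\le r_0$, and the first for $r>r_0$. This gives

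$$
\|v\|_Q^2\lesssim\sum_r\|P_rv\|^2\lesssim\Sigma(v)+r_0^2\|\hat Av\|^2+r_0^{-1/5}\|v\|_Q^2,
$$

with constants independent of $r_0$. The term $r=1$ of $\Sigma(v)$ is exactly $\|\hat Av\|^2$. Taking $r_0$ to be a sufficiently large absolute constant, we absorb the last term and obtain $\|v\|_Q^2\lesssim\Sigma(v)$.

**Sparsity.** At scale $r$ there are at most $(N/q_r)^2$ sampled spatial nodes. Each contributes at most $25$ entries to $A_rS_rA_r$. The time matrix $F_r^2$ has at most $4rN$ nonzeros. Therefore

$$
\operatorname{nnz}(P_rS_rP_r)\le100N^3r/q_r^2\le100N^3r^{-1/5}.
$$

These bounds sum to $O(n)$ over dyadic $r$, and $EE^T$ adds at most $3n$ entries. ∎

## 6. Comparison with local stencils

We say that $G$ has *radius* $R$ if it couples only nodes whose three indices each differ by at most $R$. Its entries may vary arbitrarily from node to node. Both Gram matrices of [1] have radius $1$.

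We use the classical Bernstein inequality $\max|g'|\le R\max|g|$ for trigonometric polynomials $g$ of degree at most $R$. Quadratic forms are extended to complex vectors as Hermitian forms.

**Theorem 4.** *In the setting of Section 2, let $X\in\{A,H\}$ and $1\le R\le N$. Every Gram matrix of radius $R$ satisfies $\kappa_X(G)\gtrsim\sqrt{N/R}$. Conversely, two matrices of radius $2$ achieve*

$$
\kappa_A(A+hDD^T)\lesssim\sqrt N,\qquad\kappa_H(EE^T+h^2A^2)\lesssim\sqrt N .
$$

*Proof.* **Lower bound for the energy error.** Assume (9). Put $v_k^\theta(x)=e^{\mathrm i\theta x_1}v^\circ_k(x)$ and $g(\theta)=\|v^\theta\|_G^2$. Then $g$ is an even trigonometric polynomial of degree at most $R$, with $0\le g\lesssim N^5$.

Let $0<\theta\le1$. Taking differences gives $\|v^\theta\|_A^2\lesssim N^3(1+N^2\theta^2)$. By Abel summation, the partial sums of $v^\theta$ in $x_1$ are $O(1/\theta)$. So $v^\theta$ is a difference quotient in $x_1$ of a function of size $O(h/\theta)$, and summation by parts gives $\|v^\theta\|_{A^{-1}}^2\lesssim N^3h^2/\theta^2$. Hence

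$$
g(\theta)\lesssim N^5(\theta^2+h^2/\theta^2).
$$

Since $g'(0)=0$ and $|g''|\lesssim R^2N^5$, Taylor's formula yields

$$
\kappa_A(G)^{-2}N^5\lesssim g(0)\lesssim N^5(R^2\theta^2+h^2/\theta^2).
$$

The choice $\theta=\sqrt{h/R}$ gives $\kappa_A(G)^{-2}\lesssim R/N$.

**Lower bound for the space-time error.** By (5) and Lemma 2, we can scale $G$ so that $\kappa_H(G)^{-2}T_H\lesssim G\le T_H$. Let $w=w_\xi$ with $\xi_1=\xi_2=\pi h\lceil\sqrt{N/R}\rceil$. Its eigenvalue is $\lambda\simeq N/R$. Put $v_k^\theta=e^{\mathrm ik\theta}w$ and $g(\theta)=\|v^\theta\|_G^2$. Again $g$ is a nonnegative trigonometric polynomial of degree at most $R$.

The function $u_k=khw$ satisfies $(u,v^0)\ge N/2$ and $\|u\|_H^2\le2N\lambda$. Thus $\|v^0\|_{H^{-1}}^2\ge N/(8\lambda)$, and

$$
g(0)\gtrsim\kappa_H(G)^{-2}N\lambda .
$$

On the other hand, $H\ge\partial^T\partial$ and $(\partial^{-T}v)_k=h\sum_{l\ge k}v_l$. Summing the geometric series gives

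$$
g(\theta)\le N+\lambda^2\|\partial^{-T}v^\theta\|^2\lesssim N(1+\lambda^2h^2/\theta^2),\qquad0<|\theta|\le\pi .
$$

So $g\lesssim N$ on the set $1/(2R)\le|\theta|\le\pi$. Every angle lies within $1/(2R)$ of this set. Bernstein's inequality therefore gives $\max g\le O(N)+\frac12\max g$, so $g(0)\lesssim N$. We conclude that $\kappa_H(G)^2\gtrsim\lambda\simeq N/R$.

**Upper bounds.** As in the proof of Theorem 2, $hDD^T\le\frac12T_A$. Together with $A^{-1}\le I$, this gives $hT_A\le A+hDD^T\le\frac32T_A$.

For $G=EE^T+h^2A^2$, the bound $H\le12N^2I$ gives $G\lesssim T_H$. Conversely, apply (6) with $P=A$, and then (7):

$$
\|Av\|_{H^{-1}}^2\lesssim\|E^Tv\|_A^2+|v_N|_A^2+h^2\|Av\|^2\lesssim\|Av\|\,\|E^Tv\|+h^2\|Av\|^2\lesssim N\|v\|_G^2 .
$$

Thus $T_H\lesssim NG$. Both claims follow from (5) and Lemmas 1 and 2. ∎

## 7. Conclusions

We studied how far the time-dependent CRVPINN loss of [1] can be improved by changing its Gram matrix, for fixed constant coefficients on an $N\times N\times N$ grid. For the energy error and $30\le s\le N$ nonzeros per row on average, the best ratio is $(N/s)^{1/4}$ up to logarithms. For the space-time $H^1$ error, the explicit matrix (10) is robust with a bounded average number of nonzeros per row. Stencils of fixed radius lose a factor of at least order $\sqrt N$ in both norms.

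The results are worst-case statements about finite difference residuals, and their constants are not uniform in the Péclet number. The lower bounds concern assembled Gram matrices. They do not restrict matrix-free weights or formulations with additional unknowns.

Two questions are left for future work. One is to close the gap of $(\log N)^{3/4}$ between Theorems 1 and 2. The other is whether the few long rows of $G_*$ can be avoided.

## Appendix. Factorization of the Gram matrix

CRVPINN factorizes its Gram matrix once and performs triangular solves at every training step. For the seven-point Laplacian, nested dissection [17] gives a factor with $O(N^4)$ nonzeros in $O(N^6)$ operations. The long-range couplings of $G_*$ do not increase these orders.

**Lemma 7.** *After a reordering of the nodes, $G_*$ has a Cholesky factor with $O(N^4)$ nonzeros, computable in $O(N^6)$ operations.*

*Proof.* The term of scale $r$ in (10) couples nodes whose indices differ by at most $2r$. Since $q_r$ divides $r$, their spatial positions, including reflected ones, lie in

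$$
\Lambda_r=\{x\in\Lambda:\ \text{each }x_i\text{ is congruent to }0\text{ or }2N\text{ modulo }q_r\}.
$$

These sets decrease as $r$ grows.

Embed the grid in a cube of side $2^J\in[N,2N)$ and subdivide it dyadically. Call a node of a dyadic cube *exposed* if $G_*$ couples it to a node outside that cube. In a cube of side $d$, the exposed nodes arise in three ways.

- The matrix $EE^T$ exposes $O(d^2)$ nodes.
- A scale $r<d$ exposes only nodes over $\Lambda_r$ within distance $2r$ of a face. There are $O(d^2r/q_r^2)=O(d^2r^{-1/5})$ of them.
- All scales $r\ge d$ together expose only nodes over $\Lambda_d$. There are $O(d^3/q_d^2)=O(d^2)$ of them.

So each cube of side $d$ has $O(d^2)$ exposed nodes.

Process the cubes in order of increasing size. In each cube, eliminate all remaining nodes that are not exposed. By induction, every entry filled in so far joins two nodes of a common dyadic cube no larger than the current one. So a node being eliminated has neighbours only in the current cube.

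The nodes remaining in that cube are exposed nodes of its eight children, so there are $O(d^2)$ of them. The cube therefore contributes $O(d^4)$ entries and $O(d^6)$ operations. Summing over the $O(N^3/d^3)$ cubes of each dyadic size gives the claim. ∎

## References

[1] M. Sikora, L. Siwik, N. Leszczyńska, T. M. Ciesielski, E. Valseth, M. Bastidas Olivares, M. Łoś, T. Służalec, J. Leszczyński, M. Paszyński, Collocation-based Robust Physics Informed Neural Networks for time-dependent simulations of pollution propagation under thermal inversion conditions on Spitsbergen, arXiv:2604.23003.

[2] S. Rojas, P. Maczuga, J. Muñoz-Matute, D. Pardo, M. Paszyński, Robust Variational Physics-Informed Neural Networks, Comput. Methods Appl. Mech. Engrg. 425 (2024) 116904.

[3] M. Łoś, T. Służalec, P. Maczuga, A. Vilkha, C. Uriarte, M. Paszyński, Collocation-based Robust Variational Physics-Informed Neural Networks (CRVPINN), arXiv:2401.02300.

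[4] C. Schwab, R. Stevenson, Space-time adaptive wavelet methods for parabolic evolution problems, Math. Comp. 78 (2009).

[5] R. Stevenson, J. Westerdiep, Minimal residual space-time discretizations of parabolic equations: asymmetric spatial operators, arXiv:2106.01090.

[6] J. Zitelli, I. Muga, L. Demkowicz, J. Gopalakrishnan, D. Pardo, V. M. Calo, A class of discontinuous Petrov–Galerkin methods. Part IV: The optimal test norm and time-harmonic wave propagation in 1D, J. Comput. Phys. 230 (2011).

[7] A. Cohen, W. Dahmen, G. Welper, Adaptivity and variational stabilization for convection-diffusion equations, ESAIM Math. Model. Numer. Anal. 46 (2012).

[8] T. Führer, M. Karkulik, Space-time least-squares finite elements for parabolic equations, Comput. Math. Appl. 92 (2021).

[9] F. Alvarez, P. Sepúlveda, S. Jara, S. Rojas, Localizable primal and ultraweak RVPINNs for diffusion-advection-reaction equations, arXiv:2612.45813.

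[10] J. Muñoz-Matute, S. Rojas, Stable time-stepping via residual minimization: finite-element and neural-network approximations for transient parabolic problems, arXiv:2609.27548.

[11] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, D. P. Woodruff, Universal matrix sparsifiers and fast deterministic algorithms for linear algebra, arXiv:2305.05826.

[12] V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir, Near-optimal entrywise sampling of numerically sparse matrices, arXiv:2011.01777.

[13] D. Achlioptas, F. McSherry, Fast computation of low-rank matrix approximations, J. ACM 54 (2007).

[14] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[15] H. Yserentant, On the multi-level splitting of finite element spaces, Numer. Math. 49 (1986).

[16] J. H. Bramble, J. E. Pasciak, J. Xu, Parallel multilevel preconditioners, Math. Comp. 55 (1990).

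[17] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973).
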